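# The Cost of Turning Parts of Causes into Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Halpern's modified definition of actual causality, many intuitive causes are only *parts* of causes. Halpern showed by example that adding variables to describe the causal mechanism can turn them into causes. Here I determine how far this remedy goes. I require one conservative extension to work in all contexts, for a fixed outcome variable, without implicating any other original variable, and with the new equations depending only on endogenous variables. Its cost is the number of *mechanisms*, the joint values that the added variables take across contexts. For finite acyclic models with $n$ variables besides the outcome, in which the context enters only through input variables, I show that (a) $3^n$ mechanisms always suffice; (b) $n$ suffice, and may be needed, if the outcome is a monotone Boolean function of $n$ inputs; (c) $2^{\Omega(n)}$ may be needed if large ranges are allowed; and (d) $2^{\Omega(n/\log^5 n)}$ may be needed even if the outcome is given by one Boolean equation in $n$ binary inputs.

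## 1 Introduction

When two events would each have been enough for an outcome, people often call both of them causes. Suppose that lightning strikes a forest ($L=1$), an arsonist drops a match ($MD=1$), and either suffices for a fire, so that $FF=L\lor MD$. The original and updated definitions of Halpern and Pearl [2001; 2005] count each event as a cause. The simpler *modified* definition [Halpern 2015] counts only their conjunction, of which each is a part.

Halpern [2015, Example 3.6 of the full version] offers a remedy, which he credits to a reviewer. Add variables that record how the fire came about,
$$A=L\land\neg MD,\qquad B=\neg L\land MD,\qquad C=L\land MD,$$
and let $FF=A\lor B\lor C$. If $A$ and $B$ are held at their actual value 0, the fire depends on the lightning and on the match, so each becomes a cause.

The remedy has a side effect. Suppose that lightning strikes and no match is dropped. If we hold $C$ at 0 and set $MD$ to 1, there is no fire. So in the enriched model, the arsonist's *not* dropping a match causes the fire.

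In this paper, I ask whether parts of causes can always be turned into causes without such side effects, and at what price. I call an extension that does this a *sharpening*. As in Halpern's example, the context may enter only through the input variables. Under this convention, every finite acyclic model has a sharpening for any given outcome (Theorem 2.3). For a single Boolean equation, the least number of mechanisms is exactly the chromatic number of an explicit graph (Theorem 3.4). It is at most $n$ for a monotone equation in $n$ inputs, such as that of the forest fire.

The main results show that the monotone case is misleading. Over arbitrary finite ranges, the worst-case number of mechanisms is $2^{\Theta(n)}$ (Theorems 2.3 and 5.1). With binary variables it is still at least $2^{\Omega(n/\log^5 n)}$ (Theorem 5.2). These lower bounds hold however many variables are added and however they depend on one another.

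Section 2 gives the definitions and proves that sharpenings exist. Section 3 treats examples, and Section 4 discusses earlier work. The lower bounds are in Section 5, with the longest proof deferred to the appendix. Section 6 concludes.

## 2 The modified definition and sharpenings

### 2.1 Causal models

A causal model $M$ has exogenous variables, a setting $u$ of which is a *context*, and finitely many endogenous variables. Each endogenous variable $X$ has a finite range of size at least two and an equation $X=F_X$. The equations are acyclic, so a context determines an *actual value* for every variable. An intervention replaces some equations by constants.

An *input* is a variable whose equation mentions no endogenous variable. **Throughout, I assume that only the equations of inputs mention exogenous variables.** I fix a variable $Y$ that is not an input, called the *outcome*. Logarithms are to base 2.

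### 2.2 The definition of causality

Causes and effects must actually occur (this is Halpern's condition AC1), so I identify a candidate cause with its set of variables. To *freeze* a variable is to set it to its actual value.

**Definition 2.1** [Halpern 2015]. A set $S$ of endogenous variables is a *cause* of the outcome in $(M,u)$ if the following hold.

- **AC2.** Setting $S$ to some values and freezing some other variables gives $Y$ a non-actual value.
- **AC3.** No proper subset of $S$ satisfies AC2.

The members of a cause are *parts of a cause*.

Every set satisfying AC2 contains a cause, and causes are nonempty. The set $\{Y\}$ is trivially a cause. Let $P(u)$ consist of the variables other than $Y$ that are parts of causes in $(M,u)$. It depends on $u$ only through the values of the inputs.

### 2.3 Sharpenings

An *extension* $M'$ of $M$ is an acyclic model obtained by adding endogenous variables and possibly rewriting equations, subject to two conditions.

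1. In every context and under every intervention on old variables, the old variables take the same values in $M$ and $M'$. That is, the extension is conservative in the sense of Halpern [2014].
2. The inputs of $M$ keep their equations, and no other equation mentions exogenous variables.

The lower bounds rely on the second condition. An equation that could read the context would know the actual inputs without anything being frozen, and could simply be handed the intended verdict.

**Definition 2.2.** An extension $M'$ is a *sharpening* of $M$ if, in every context $u$,

- **S1.** $\{X\}$ is a cause in $(M',u)$ for every $X\in P(u)$, and
- **S2.** no old variable outside $P(u)\cup\{Y\}$ is part of a cause in $(M',u)$.

The *mechanism* at $u$ is the vector of actual values of the new variables. Let $\mu(M)$ be the least number of distinct mechanisms in a sharpening of $M$.

A sharpening whose new variables are binary must add at least $\log\mu(M)$ of them. If at most one of them equals 1 in each context, as with $A$, $B$, and $C$, it must add at least $\mu(M)-1$.

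**Theorem 2.3.** *If $M$ has $n$ endogenous variables besides $Y$, then it has a sharpening with one new variable and at most $3^n$ mechanisms.*

**Proof.** Order the variables acyclically, with the inputs first, and let $X_1,\dots,X_k$ be those preceding $Y$. They include $P(u)$ for every $u$. For each $i$, choose a map $b_i$ from the range of $X_i$ onto $\{0,1\}$.

Add a variable $N$ with range $\{0,1,\bot\}^k\cup\{*\}$. Its equation computes the set $P$ corresponding to the current values of the inputs, taking $P=\emptyset$ if no context yields them. It outputs the vector with $N_i=b_i(X_i)$ for $X_i\in P$ and $N_i=\bot$ otherwise.

When $N\ne *$, call $X_i$ *flagged* if $N_i=1-b_i(X_i)$ and $X_i$ either is an input or violates its equation. Let $\sigma$ be a permutation of the range of $Y$ with no fixed point. The new equation for $Y$ gives $\sigma(F_Y)$ if $N=*$ or some variable is flagged, and $F_Y$ otherwise. When $N$ obeys its equation, $N\neq *$ and nothing is flagged, so this is an extension.

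For S1, let $X_i\in P(u)$. Set $X_i$ so as to change $b_i(X_i)$, and freeze every other $X_j$. If $F_Y$ now has a non-actual value, we are done. Otherwise, freeze $N$ as well. Then $X_i$ is flagged, and $Y$ changes.

For S2, note that $\{N\}$ is a cause, since $N$ can be set to $*$. By AC3, a cause $S$ that violates S2 must therefore be disjoint from $P(u)\cup\{N,Y\}$. Consider an intervention showing that $S$ satisfies AC2. If $N$ is not frozen, nothing is flagged. If $N$ is frozen, a flagged variable lies in $P(u)$ and has a non-actual value, so it is neither in $S$ nor frozen. It therefore obeys its equation and, if it is an input, has its actual value. So nothing is flagged in this case either. The old variables thus behave as in $M$, and $S$ satisfies AC2 in $(M,u)$. Then $S$ meets $P(u)\cup\{Y\}$, a contradiction. ∎

## 3 Examples

I begin by repairing the forest fire.

**Example 3.1.** Add only $C=L\land MD$. Let $FF$ equal $L\land MD$ if $C=1$, and $L\lor MD$ if $C=0$. When $L=MD=1$, freezing $C$ makes each of them a cause. When $L=1$ and $MD=0$, both $\{L\}$ and $\{C\}$ are causes, while $\{MD\}$ fails AC2, so $MD$ is part of no cause. The reverse case is symmetric. When $L=MD=0$, changing either one starts a fire. This is a sharpening with two mechanisms. ∎

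Call a model *flat* if its endogenous variables are inputs $X_1,\dots,X_n$ and an outcome $Y=f(X_1,\dots,X_n)$, and every setting $x$ of the inputs arises in some context. In a flat model I identify contexts with these settings. A set $T$ of inputs is *sufficient at $x$* if $f(x')=f(x)$ whenever $x'$ agrees with $x$ on $T$. The next lemma is a form of the familiar hitting-set duality (cf. [Reiter 1987]).

**Lemma 3.2.** *In a flat model, $P(x)$ is the union of the minimal sufficient sets at $x$.*

**Proof.** A set of inputs satisfies AC2 iff its complement is not sufficient. In particular, AC2 is preserved by adding inputs. So $X_i\in P(x)$ iff adding $X_i$ turns some set that fails AC2 into one that satisfies it. Taking complements, this says that some sufficient set stops being sufficient when $X_i$ is removed. That holds iff $X_i$ lies in a minimal sufficient set. ∎

If all variables are binary, $P(x)$ is also the set of inputs that are singleton causes under the updated definition. In a flat binary model, that definition asks for a set $F$ of other inputs such that flipping $F\cup\{X_i\}$ changes $f$, while flipping any subset of $F$ does not. Such an $F$ exists exactly when some sufficient set stops being sufficient without $X_i$. A sharpening of such a model therefore makes the modified definition reproduce these verdicts of the updated one.

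For a binary input $X_i$, let $x^i$ be $x$ with $X_i$ flipped. Say that $x$ *conflicts with* $z$ if $f(x)=f(z)$ and there is a binary $X_i\in P(x)$ such that $x^i$ agrees with $z$ on $P(z)$. The *conflict graph* joins two settings if either conflicts with the other. It has no loops.

**Lemma 3.3.** *In a sharpening of a flat model, conflicting settings have different mechanisms.*

**Proof.** Suppose that $x$ conflicts with $z$ via $X_i$ and that their mechanisms agree. By S1, there is a set $W$ of new variables such that, at $x$, flipping $X_i$ and freezing $W$ gives $Y\neq f(x)$. (Freezing an input has no effect.)

Let $S$ be the set of inputs on which $x^i$ and $z$ differ. At $z$, set $S$ as in $x^i$ and freeze $W$. The inputs and $W$ have the same values as in the first intervention, and no other equation reads the context. So $Y\ne f(z)$. Thus $S$ contains a cause at $z$ in the sharpening. Since $S$ is disjoint from $P(z)$, this contradicts S2. ∎

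**Theorem 3.4.** *If $M$ is flat and all its endogenous variables are binary, then $\mu(M)$ is the chromatic number of its conflict graph.*

**Proof.** Lemma 3.3 gives one inequality. For the other, let $h$ be a proper coloring. Add a variable $N=h(X_1,\dots,X_n)$ whose range also contains an extra value $*$. When the inputs have values $w$, let $Y=1-f(w)$ if $N=*$, or if there are $x$ and $X_i\in P(x)$ with
$$x^i=w,\qquad f(x)=f(w),\qquad h(x)=N.$$
Otherwise let $Y=f(w)$.

Observe that if $w$ agrees with $z$ on $P(z)$ and $N=h(z)$, then $Y=f(z)$. Indeed, $f(w)=f(z)$ by Lemma 3.2, and an $x$ as above would conflict with $z$ and have the same color. Taking $z=w$ shows that we have an extension.

If $X_i\in P(x)$, then flipping $X_i$ changes $Y$, either outright or once $N$ is frozen. This gives S1. Since $\{N\}$ is always a cause, a cause violating S2 at $z$ would consist of inputs outside $P(z)$. By the observation, changing those inputs leaves $Y=f(z)$, whether or not $N$ is frozen. ∎

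**Corollary 3.5.** *If $M$ is flat and $f$ is a monotone Boolean function of $n\ge1$ inputs, then $\mu(M)\le n$. Equality holds for $X_1\lor\dots\lor X_n$.*

**Proof.** A constant $f$ has no conflicts. Otherwise, color $x$ by $|P(x)|\in\{1,\dots,n\}$. Suppose that $x$ conflicts with $z$ via $X_i$, and let $b=f(x)=f(z)$. By monotonicity, the minimal sufficient sets at $x$ and at $z$ contain only inputs with value $b$. Since $x^i$ gives $X_i$ the value $1-b$, we have $X_i\notin P(z)$. So $x$ agrees with $z$ on $P(z)$, and each minimal sufficient set at $z$ is also one at $x$. Hence $P(z)\subsetneq P(x)$, and the coloring is proper.

For the disjunction, the settings $1^k0^{n-k}$ with $1\le k\le n$ form a clique. ∎

## 4 Comparison to other approaches

The closest earlier work is that of Halpern [2014]. He introduced conservative extensions, used them to resolve a series of counterexamples, and showed that adding variables allows the original definition to be used in place of the updated one. Theorem 2.3 is in the same spirit. Halpern and Hitchcock [2010] discuss how the choice of variables affects causal verdicts. VanderWeele [2009] proposes judging a definition by whether a suitably elaborated model can always be built. I know of no earlier lower bound on the detail needed to turn parts of causes into causes. For monotone models, Caltais et al. [2026] relate modified causes to minimal cut sets, which play the role of the minimal sufficient sets used here.

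Recognizing a singleton cause is NP-complete [Halpern 2015], whereas recognizing a part of a cause is $\Sigma_2^p$-complete [Alechina et al. 2017]. This gap suggests that the equations of a sharpening can be hard to compute, as Proposition 5.5 confirms. It does not bound the number of mechanisms, since the equations in Definition 2.2 may be arbitrarily complicated.

The proofs borrow several techniques. Lemma 5.4 adapts the conditioning used in lower bounds for set disjointness [Razborov 1992; Bar-Yossef et al. 2004]. The use of the Hales–Jewett theorem follows the partite method of Nešetřil and Rödl [1989]. The appendix takes its use of pebbling, density increments, and spread families from work on lifting theorems [Raz and McKenzie 1999; Göös et al. 2016; Lovett et al. 2022].

## 5 The complexity of sharpening

The first result shows that Theorem 2.3 is optimal up to the base of the exponent. Its models have very large ranges. The second shows that little is gained by restricting to binary variables.

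**Theorem 5.1.** *For every $\ell\ge1$ there is a flat model $M$ with $n=10\ell$ inputs of finite range and a binary outcome such that $\mu(M)\ge(4/3)^{n/20}$.*

**Theorem 5.2.** *There is an $\varepsilon>0$ such that, for all sufficiently large $n$, some flat model $M$ with $n$ binary inputs and a binary outcome has $\mu(M)\ge 2^{\varepsilon n/\log^5 n}$.*

Both proofs rest on two lemmas. The first gives control over the sets $P(x)$.

A *scheme* consists of binary variables called *switches*, variables called *keys* whose finite ranges include a null value 0, and a set of *terms*. A term is a nonempty partial assignment that gives no key the null value. A total assignment $x$ is *private* if it satisfies exactly one term, denoted $\tau(x)$. A private $x$ *clashes with* a private $z$ if flipping some switch mentioned in $\tau(x)$ makes $x$ satisfy $\tau(z)$. A coloring of the private assignments is *proper* if clashing assignments get different colors.

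**Lemma 5.3.** *For a scheme with $s$ switches and $k$ keys, there is a flat model $M$ with $3s+k$ inputs such that the scheme has a proper coloring with $\mu(M)$ colors. All endogenous variables of $M$ other than the keys are binary.*

**Proof.** The inputs are the switches, the keys, and two *guards* $G_{T,0},G_{T,1}$ for each switch $T$. The guards *of a term* are those $G_{T,b}$ for which the term sets $T$ to $b$. Let $f=1$ iff either both guards of some switch are 1, or some term is satisfied and all its guards are 1.

Extend a private $x$ to $\hat x$ by setting every guard to 1. Let $S_x$ consist of the variables and guards of $\tau(x)$. Both $S_x$ and each pair $\{G_{T,0},G_{T,1}\}$ are sufficient at $\hat x$.

Suppose that $S$ contains none of these sets. Keep the values of $\hat x$ on $S$, and set all other guards and keys to 0. Give each switch $T\notin S$ a value $b$ with $G_{T,b}\notin S$. Now no switch has both guards equal to 1. A satisfied term whose guards are all 1 would have all its variables and guards in $S$. It would then be satisfied by $x$, and so be $\tau(x)$, contrary to $S_x\not\subseteq S$. Thus $f=0$, and $S$ is not sufficient.

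The guard pairs and $S_x$ are pairwise incomparable, so they are exactly the minimal sufficient sets. By Lemma 3.2, $P(\hat x)$ consists of all the guards and the variables of $\tau(x)$. Hence if $x$ clashes with $z$, then $\hat x$ conflicts with $\hat z$. By Lemma 3.3, coloring $x$ by the mechanism at $\hat x$ is proper. ∎

The second lemma is the source of the exponential. A *state* is a triple $g=(a_1,a_2,s)\in\Gamma=\{0,1\}^2\times\{1,2\}$. Its *bits* are $(a_1,a_2)$ and its *reading* is $\rho(g)=(s,a_s)$. It *matches* a reading $(s',e)$ if $a_{s'}=e$. The readings $(s,0)$ and $(s,1)$ are *opposite*. I apply $\rho$ and matching to sequences coordinatewise. For $\alpha,\beta\in\Gamma^\ell$, write $\alpha\to_t\beta$ if

- $\alpha_j=\beta_j$ for $j<t$,
- $\rho(\alpha_t)$ and $\rho(\beta_t)$ are opposite, and
- $\alpha_j$ matches $\rho(\beta_j)$ for $j>t$.

**Lemma 5.4.** *If $C\subseteq\Gamma^\ell$ contains no $\alpha,\beta$ with $\alpha\to_t\beta$ for any $t$, then $|C|\le(3/4)^{\ell/2}\,8^\ell$.*

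**Proof.** Assume that $C$ is nonempty, and let $A$ be uniform on $C$. Toss $\ell$ independent fair coins. Let $Z_j$ consist of the $j$th coin together with the bits of $A_j$ on heads, or its reading on tails. Given the coins, $Z$ has at most $4^\ell$ values. Writing $H$ for entropy, we get
$$\log|C|\le 2\ell+H(A\mid Z)\le 2\ell+\sum_t H(A_t\mid A_{<t},Z_{>t},Z_t).$$

Condition on values of $A_{<t}$ and $Z_{>t}$. The $t$th coin is still fair and independent of $A_t$. Two states with the same bits or the same reading match each other's readings. So, by the hypothesis on $C$, no two possible values of $A_t$ have opposite readings. There are therefore $e_1,e_2$ such that $\rho(A_t)$ is always $(1,e_1)$ or $(2,e_2)$.

Four states have these readings. Call the two with bits $(e_1,e_2)$ *central*, and let $p$ be the probability that $A_t$ is central. On heads, each non-central state is identified by its bits, so the remaining entropy is at most $p$. On tails, each reading leaves one central and one non-central state. Gibbs' inequality with weights $2/3$ and $1/3$ bounds the remaining entropy by
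$$p\log(3/2)+(1-p)\log3=\log 3-p.$$
Each summand is thus at most $\frac12\log3$, and $|C|\le(4\sqrt3)^\ell$. ∎

It remains to realize the relations $\to_t$ as clashes. A sequence of states matches many sequences of readings, so the keys must exclude all but one of these without destroying the clashes.

For this I use the theorem of Hales and Jewett [1963]. For every finite alphabet $\Omega$ and finite number of colors, there is a $J$ with the following property. Given any coloring of $\Omega^J$, there is a word $\lambda$ of length $J$ over $\Omega\cup\{\square\}$, containing $\square$, such that the words $\lambda(\omega)$, $\omega\in\Omega$, all have the same color. Here $\lambda(\omega)$ is the result of replacing each $\square$ by $\omega$.

**Proof of Theorem 5.1.** Take $2\ell$ switches $T_{j,s}$, and $4\ell$ keys, one for each pair of a position $j\le \ell$ and a reading. Let $R$ be the set of sequences of $\ell$ readings. For $r\in R$, let $I_r$ be the set of keys $\{(j,r_j):j\le\ell\}$.

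A *letter* assigns to each key a vector in $\{0,1\}^R$. It *passes* $r$ if the $r$-components of the vectors on $I_r$ have even sum. Let $\Omega$ be the set of letters that pass every $r$. Different $r$ use different components, which gives two facts.

(i) For each $\alpha\in\Gamma^\ell$, some letter $\omega_\alpha$ fails exactly those $r\ne\rho(\alpha)$ that $\alpha$ matches.

(ii) A letter that passes $r$ agrees on $I_r$ with a letter in $\Omega$. To see this, repair each failed $r'$ by changing the $r'$-component of a key in $I_{r'}\setminus I_r$.

Take $J$ from the Hales–Jewett theorem for $\Omega$ and $2^{8^\ell|R|}$ colors. The non-null values of a key are the $J$-tuples of vectors, so a word $w$ of $J$ letters gives every key a non-null value. Say that $w$ passes $r$ if all its letters do; this depends only on the values of the keys in $I_r$. Whenever $w$ passes $r$, include a term $\tau(r,w)$. It sets $T_{j,s}=e$ for each $j$, where $r_j=(s,e)$, and sets the keys in $I_r$ as $w$ does.

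Let $h$ be a proper coloring of this scheme with $c\le 8^\ell$ colors. Let $D(r,w)$ be the set of colors of the private assignments with term $\tau(r,w)$. Color each $w\in\Omega^J$ by $(D(r,w))_{r\in R}$. We obtain $\lambda$ and sets $D_r$ such that $D(r,\lambda(\omega))=D_r$ for all $r$ and all $\omega\in\Omega$. By (ii), the same equality holds for every letter $\omega$ that passes $r$.

Let $x_\alpha$ give the switches the bits of $\alpha$ and give the keys the word $\lambda(\omega_\alpha)$. This word passes exactly the sequences that $\omega_\alpha$ passes. By (i), $x_\alpha$ is private, with term $\tau(\rho(\alpha),\lambda(\omega_\alpha))$. So $h(x_\alpha)\in D_{\rho(\alpha)}$.

Now suppose that $\alpha\to_t\beta$. Then $\alpha$ does not match $\rho(\beta)$, so $\omega_\alpha$ passes $\rho(\beta)$. Flipping the switch read by $\alpha_t$ makes $x_\alpha$ satisfy $\tau(\rho(\beta),\lambda(\omega_\alpha))$. Hence $x_\alpha$ clashes with every private assignment having that term, and $h(x_\alpha)\notin D_{\rho(\beta)}$. Since $h(x_\beta)\in D_{\rho(\beta)}$, the two colors differ.

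Lemma 5.4 now applies to each color class of $\alpha\mapsto h(x_\alpha)$, giving $c\ge(4/3)^{\ell/2}$. Lemma 5.3 supplies the model, which has $10\ell$ inputs. ∎

**Proof of Theorem 5.2.** This is given in Appendix A. ∎

The equations of a sharpening can also be costly, even when the original equation is simple.

**Proposition 5.5.** *Unless co-NP $\subseteq$ NP/poly, there is a family of flat binary models given by polynomial-size circuits that has no family of sharpenings given by polynomial-size circuits.*

**Proof.** The inputs are bits $\vec D$ describing a 3-CNF formula $\varphi$ in $k$ variables (one bit per possible clause), a bit $E$, a $k$-tuple $\vec B$, and bits $X$ and $Z$. Let $f=0$ iff (a) $E$ differs from the parity of $\vec D$, or (b) $Z=1$ and $\vec B$ satisfies $\varphi$, or (c) $X$, $Z$, and all of $\vec B$ are 1.

Consider the setting that describes $\varphi$, has the correct parity bit, and is 0 elsewhere. Each of $E$ and the bits of $\vec D$ is a singleton cause. So a cause containing $X$ must use (c), and must be $\{X,Z\}\cup\vec B$. This set is minimal iff $\varphi$ is unsatisfiable.

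In a sharpening, then, $\{X\}$ is a cause iff $\varphi$ is unsatisfiable. Given its circuits as advice, we can verify this by guessing which variables to freeze. ∎

## 6 Conclusion

Within the framework of Section 2, adding variables can always remove the distinction between causes and parts of causes. For a monotone Boolean equation this takes few mechanisms, but in general it takes exponentially many. The upper bounds use artificial variables, and I do not claim that they describe natural mechanisms. Restricting to natural ones can only raise the cost, so the lower bounds apply to them too.

One gap remains. For flat binary models, the worst case lies between $2^{\Omega(n/\log^5 n)}$ and $2^n$, and I have not determined whether the logarithmic factors can be removed.

## A Proof of Theorem 5.2

The plan is to place the states at the vertices of a directed graph and give each vertex a short label. The keys then check each vertex against the labels of its successors.

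### A.1 Two known results

In the *pebble game* on a directed acyclic graph, a pebble may be removed at any time, and may be placed on a vertex whose predecessors all carry pebbles. For a set $K$ of vertices, let $\pi(K)$ be the least number of pebbles that suffices to reach any given vertex of the subgraph induced by $K$, with $\pi(\emptyset)=0$. Paul, Tarjan, and Celoni [1977] showed that, for all large $m$, some acyclic graph with at most $m$ vertices and in-degree at most 2 has a vertex requiring $\Omega(m/\log m)$ pebbles.

We may bound the out-degree by 2 as well. Replace each vertex of out-degree $d\geq 1$ by a path of $d$ copies. The first copy receives the incoming edges, and each copy sends one of the outgoing edges. This at most triples the number of vertices. It does not make pebbling easier, since we can treat a vertex as pebbled whenever one of its copies is. After padding with isolated vertices, we may fix an acyclic graph on a set $V$ of $m$ vertices, with in- and out-degrees at most 2 and $\pi(V)=\Omega(m/\log m)$.

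A *cone* is a set $K\subseteq V$ containing a vertex, its *apex*, that can be reached from every vertex of $K$ by a path within $K$. I need two properties.

**(P1)** Every nonempty $K$ contains a cone $K^\circ$ with $\pi(K^\circ)=\pi(K)$. Take a hardest vertex and its ancestors in the subgraph induced by $K$. Fix one such choice for each $K$.

**(P2)** $\pi(K)\le\pi(K\setminus\{v\})+2$. To reach $v$, pebble its at most two predecessors in turn, working only among their ancestors, and then pebble $v$. To reach another vertex, keep only the pebble on $v$ and play as in $K\setminus\{v\}$.

The second result is the *spread lemma* [Alweiss et al. 2021; Frankston et al. 2021], in the form given by Mossel et al. [2022, Theorem 1.2]. There is a constant $\kappa\ge1$ with the following property. Suppose that a nonempty family of sets of size at most $m$, where $m\ge2$, has each set $I$ contained in at most a fraction $d^{-|I|}$ of its members. Then a random set that includes each element independently with probability $p\ge\kappa(\log m)/d$ contains a member with probability at least $0.9$.

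Put $q=\lceil4\kappa\log m\rceil$ and $[q]=\{1,\dots,q\}$. Call a nonempty $F\subseteq[q]^K$ *spread* if no assignment to any $I\subseteq K$ is shared by more than a fraction $(2/q)^{|I|}$ of $F$.

**Lemma A.1.** *If $F,F'\subseteq[q]^K$ are spread, then some $y\in F$ and $y'\in F'$ differ in every coordinate.*

**Proof.** View each vector as a subset of $K\times[q]$. With probability at least $0.8$, a uniformly random subset contains a member of $F$ and its complement contains a member of $F'$. ∎

### A.2 The scheme

For a labeling $y\in[q]^V$, let $y_v^+$ be the tuple of labels on the successors of $v$. Each vertex $v$ has two switches $T_{v,1},T_{v,2}$. It also has a binary key $E(v,p,r,b)$ for each tuple $p$ of successor labels, reading $r$, and label $b$. There are at most $4q^3m$ keys.

For each family of readings $r=(r_v)_{v\in V}$ and each labeling $y$, include a term $\tau(r,y)$. For every $v$, writing $r_v=(s,e)$, it requires
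$$T_{v,s}=e\qquad\text{and}\qquad E(v,y_v^+,r_v,y_v)=1.$$

For $\alpha\in\Gamma^V$, let $x(\alpha,y)$ give the switches the bits of $\alpha$. It gives $E(v,p,r,b)$ the value 0 exactly when
$$p=y_v^+,\qquad (r,b)\ne(\rho(\alpha_v),y_v),\qquad\text{and}\qquad r\text{ is not opposite to }\rho(\alpha_v).$$

**Lemma A.2.** *(a) The assignment $x(\alpha,y)$ is private, with term $\tau(\rho(\alpha),y)$.*

*(b) Let $K$ be a cone with apex $v$. Suppose that $y$ and $y'$ differ exactly on $K$, that $\alpha$ and $\beta$ agree outside $K$, that $\rho(\alpha_v)$ and $\rho(\beta_v)$ are opposite, and that $\alpha_w$ matches $\rho(\beta_w)$ for all $w\ne v$. Then $x(\alpha,y)$ clashes with $x(\beta,y')$.*

**Proof.** (a) The stated term is satisfied. Suppose that a different term $\tau(r,y')$ is satisfied too. Take the last $v$, in a topological order, with $(r_v,y'_v)\ne(\rho(\alpha_v),y_v)$. The two labelings agree on the successors of $v$. So the key required at $v$ can equal 1 only if $r_v$ is opposite to $\rho(\alpha_v)$. But then the requirement on the switch fails.

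(b) Flip the switch read by $\alpha_v$. All the switch requirements of $\tau(\rho(\beta),y')$ now hold. Consider the key required at a vertex $w$. If $w\notin K$, it equals 1 because the reading and label agree with those of $(\alpha,y)$. If $w=v$, it equals 1 because the readings are opposite. Otherwise $w$ has a successor in $K$, and the key equals 1 because the tuples of successor labels differ. ∎

### A.3 Chains of cones

Let $\ell=\lceil\pi(V)/4\rceil$. A *chain* is a sequence of cones $K_1\supset\dots\supset K_\ell$ in which the apex of each cone is absent from the next. For $A\subseteq[q]^V$, let $A[K,y]$ consist of the restrictions to $K$ of those members of $A$ that agree with $y$ outside $K$. The *density* of a subset of a product set is the fraction of the product that it occupies.

**Lemma A.3.** *Let $k\le\pi(V)/4$ be a positive integer. There is a collection $\mathcal K$ of at most $(m^2+1)^k$ chains with the following property. For every $A\subseteq[q]^V$ of density at least $2^{-k}$, there are $y\in A$ and a chain in $\mathcal K$ such that every $A[K_t,y]$ is spread.*

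**Proof.** We fix coordinates in rounds. Let $K$ be the set of unfixed coordinates, initially $V$. Let $F\subseteq[q]^K$ be the set of ways to complete the fixed values to a member of $A$. While $K\neq\emptyset$, carry out the following round.

1. Fix $K\setminus K^\circ$ to its most frequent assignment in $F$, so that $K$ becomes a cone.
2. If $F$ is now spread, *record* $K$ and fix its apex to its most frequent value. Otherwise, fix a nonempty set $I$ to an assignment that violates spreadness, and *charge* the vertices of $I$.

Fixing a most frequent assignment does not decrease the density of $F$. Charging $I$ multiplies the density by more than $2^{|I|}$. So at most $k$ vertices are charged.

Step 1 preserves $\pi(K)$, by (P1). Each vertex fixed in step 2 lowers it by at most 2, by (P2). The number of recorded cones is therefore at least $\pi(V)/2-k\ge\pi(V)/4$. The first $\ell$ of them form a chain, and the final fixed values form the required $y\in A$.

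The successive sets $K$ are determined by which vertices are charged in which rounds. There are at most $m$ rounds, so this information is a set of at most $k$ out of $m^2$ pairs. Hence at most $(m^2+1)^k$ chains arise as $A$ varies. ∎

### A.4 Counting colors

Take a proper coloring of the scheme with $c$ colors, and write $h(\alpha,y)$ for the color of $x(\alpha,y)$. Let $k=\lceil\log 2c\rceil$. I claim that $k=\Omega(m/\log^2m)$. This is immediate if $k>\pi(V)/4$, so assume otherwise and take $\mathcal K$ from Lemma A.3.

Let $A_{\alpha,y}=\{y':h(\alpha,y')=h(\alpha,y)\}$. Call $(\alpha,y)$ *good for* a chain if every $A_{\alpha,y}[K_t,y]$ has a spread subset. Fix $\alpha$ and a color, and consider the labelings $y$ of that color such that $(\alpha,y)$ is good for no chain in $\mathcal K$. They have density less than $2^{-k}$, since otherwise Lemma A.3, applied to the set of these labelings, would show that one of them is good. As $c\,2^{-k}\le1/2$, at least half of all pairs $(\alpha,y)$ are good for some chain in $\mathcal K$.

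By averaging, there are a labeling $y^*$, a color, and a chain such that the $\alpha$ for which $(\alpha,y^*)$ has that color and is good for that chain have density at least
$$\frac1{2c\,(m^2+1)^k}\ \ge\ \bigl(2(m^2+1)\bigr)^{-k}.$$
Let $v_1,\dots,v_\ell$ be the apexes of the chain. By averaging again, we can fix the states at all other vertices and retain a set $C\subseteq\Gamma^\ell$ of at least this density, with coordinate $t$ corresponding to $v_t$.

Suppose that $\alpha\to_t\beta$ for some $\alpha,\beta\in C$, and regard them as members of $\Gamma^V$ by restoring the fixed states. By goodness and Lemma A.1, there are $y\in A_{\alpha,y^*}$ and $y'\in A_{\beta,y^*}$ that agree with $y^*$ outside $K_t$ and differ from each other everywhere on $K_t$. The sequences $\alpha$ and $\beta$ can differ only at $v_t,\dots,v_\ell$, all of which lie in $K_t$. Their readings at $v_t$ are opposite, and $\alpha$ matches the readings of $\beta$ everywhere else. By Lemma A.2(b), $x(\alpha,y)$ clashes with $x(\beta,y')$. These two assignments have the same color, a contradiction.

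Lemma 5.4 therefore gives $(2(m^2+1))^{-k}\le(3/4)^{\ell/2}$. So $k=\Omega(\ell/\log m)=\Omega(m/\log^2m)$, as claimed. Since $\log c\geq k-2$, the same bound holds for $\log c$.

Lemma 5.3 now yields a flat binary model $M$ with at most $m(6+4q^3)=O(m\log^3m)$ inputs and $\log\mu(M)=\Omega(m/\log^2m)$. Given a large $n$, choose $m=\Theta(n/\log^3n)$ so that there are at most $n$ inputs, and pad the scheme with unused binary keys. Then $\log\mu(M)=\Omega(n/\log^5n)$. ∎
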